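# Aggregative LQG Games with Delayed Self-Reported Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregative games with delayed observations take for granted that the announced empirical mean is correct. When the mean is assembled from the agents' own reports, each agent would like to distort it. We determine what this costs in a scalar linear–quadratic–Gaussian (LQG) game with independent centered Gaussian initial states, nonzero coupling $\Gamma\le1$, and no payments. Equilibria have tolerance $o(1/N)$, losses are multiplied by $N$, and the population size $N$ tends to infinity before the horizon $T$. Over all mediated protocols, the least loss relative to honest reporting is $\kappa\log T+O(1)$, with an explicit $\kappa>0$. This is achieved by broadcasting one number per period, computed from secret quadratic votes. If the individual messages are published instead, the least loss is of order $T$, the same order as with no communication.

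## 1. Introduction

Agents in mean field and aggregative games steer by a statistic of the population (Huang et al., 2007; Lasry and Lions, 2007), and someone has to measure that statistic. Rajabali, Malhamé and Bolouki (2026), hereafter RMB, study an LQG game in which the empirical mean is sampled periodically and announced one period late. They construct a predictor-based control law and evaluate the cost of the delay. Their motivation is that competing agents may still cooperate to produce the announcement, through a consensus algorithm or a navigation app. The inputs to the mean are then the agents' own reports. Would the agents report truthfully? If not, how much of the value of the announcement can be saved?

Static versions of this problem are well studied. Agents exaggerate in quadratic coordination games (Alonso et al., 2008) and under averaging rules (Li et al., 2026), and in large populations communication can collapse to binary messages (Kawamura, 2011). A mediator can improve on direct talk by adding noise (Goltsman et al., 2009). Dai and Merotto (2026) characterize incentive compatibility of mediated communication in static linear–quadratic games.

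Over time, budgets can replace payments (Casella, 2005; Jackson and Sonnenschein, 2007), also for Markov types (Escobar and Toikka, 2013). Quadratic budgets go back to Hylland and Zeckhauser (1980); see also Lalley and Weyl (2018). Convergence rates are known for repeated allocation (Balseiro et al., 2019). For i.i.d. values with regular densities, Blanchard and Jaillet (2024) obtain a per-round gap of order $1/T$ up to logarithmic factors. These rates concern a planner who can enforce decisions.

In this paper the mediator decides nothing. States are persistent, controls are hidden, and an announcement matters only to the extent that the agents believe it. Beliefs must therefore supply the rewards and penalties of a budget while remaining correct. We show that this is possible at logarithmic cost when only an aggregate is announced, and not when individual messages are public.

**Contributions.** The following results hold under Assumption 1, in the large-population regime of Definition 2.

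1. *Failure of averaging.* Under plain averaging, one agent can gain an amount that does not vanish as $N\to\infty$ (Proposition 1).
2. *A truthful protocol.* A voting protocol makes truthful reporting, together with the RMB control law, an $o(1/N)$-equilibrium. Its scaled loss is at most $\kappa\log T+O(1)$ (Theorem 1).
3. *Optimality.* No protocol improves on this by more than a constant, even with private signals and asymmetric or nonlinear strategies (Theorem 2).
4. *Open communication.* When all messages are published, the least scaled loss is of order $T$ (Theorem 3).

Section 2 defines the game and Section 3 derives cost identities. Section 4 constructs the protocol, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Definition of the Game

There are $N$ agents, with dynamics and costs

$$dx_i=(ax_i+bu_i)\,dt+\sigma\,dw_i,\tag{1}$$

$$J_i=\mathbb E\Big[\int_0^T\big(q(x_i-\Gamma\bar x)^2+ru_i^2\big)dt+h\big(x_i(T)-\Gamma\bar x(T)\big)^2\Big].\tag{2}$$

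A bar always denotes an average over agents. The period $\Delta t>0$ is fixed. We put $t_k=k\Delta t$, $T=t_n$ and $M=n-2\ge0$.

**Assumption 1.** We have $a\in\mathbb R$, $b\ne0$, $q,r,\sigma>0$, $h\ge0$ and $0\ne\Gamma\le1$. The initial states are $\mathcal N(0,s_0^2)$ with $s_0>0$. They and the standard Wiener processes $w_i$ are mutually independent.

**Definition 1.** In a *protocol*, each agent sends a message to a mediator at each $t_k$, $0\le k\le M$. At $t_{k+1}$ each agent receives a signal, possibly different across agents. Signals are measurable functions of the messages of rounds $0,\dots,k$ and of the mediator's random seed. Message and signal spaces are standard Borel. A protocol is *open* if every signal is the list of all messages of the round.

An agent who observes its state and remembers its control knows its noise. A *strategy* therefore specifies messages and a control as measurable nonanticipative functions of the signals received and of the agent's *private data*: $x_i(0)$, $w_i$ and an independent random seed. Control paths are square integrable.

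**Definition 2.** An *equilibrium sequence* specifies, for each $N$, a protocol and a strategy profile with finite costs. No agent may be able to gain more than $\varepsilon_N$ by changing its messages and control, where $N\varepsilon_N\to0$. Let $J^*$ be an agent's cost when the exact delayed mean is announced and all agents use the RMB law, recalled in Section 3.3. Define

$$L(T)=\inf\ \liminf_{N\to\infty}N(\bar J-J^*),\tag{3}$$

where the infimum is over all equilibrium sequences. Define $L^{\rm open}(T)$ in the same way with open protocols.

This is an approximate form of communication equilibrium (Forges, 1986; Myerson, 1986), and it includes exact equilibria. The announcements are worth only order $1/N$ to each agent, which dictates the tolerance and the scaling. Unlike RMB, we do not require agents to discard private information.

Throughout, $C$ denotes positive constants independent of $N$ and $T$. The symbols $O(\cdot)$ and $\asymp$ are uniform in the same sense. The symbols $O_T(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ with $T$ fixed.

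## 3. Predictor-Based Cost Identities

### 3.1 Coefficients

Put $\nu=b^2/r$, and let

$$-\dot p=2ap-\nu p^2+q,\quad p(T)=h,$$

$$-\dot\beta=2a\beta-\nu\beta^2+q(1-\Gamma),\quad\beta(T)=h(1-\Gamma).$$

Let $\alpha=\beta-p$, and let $\phi$ and $\phi_p$ be the transition kernels of $a-\nu p$ and $a-\nu\beta$. For a kernel $F$ write $I_F(t)=q\int_t^TF(s,t)ds+hF(T,t)$. Subtracting the two equations gives $\alpha=-\Gamma I_{\phi\phi_p}$, so $\alpha\ne0$ on $[0,T)$. Define

$$c=(1-\Gamma)\,I_{\phi_p^2}/I_{\phi\phi_p}\ge0 .$$

The functions $p,\beta,\alpha,c$ depend only on $T-t$. They are bounded and converge exponentially as $T-t\to\infty$. With $\lambda=\sqrt{a^2+\nu q}$ and $\mu=\sqrt{a^2+\nu q(1-\Gamma)}$, the limits of $\alpha$ and $c$ are

$$(\alpha_\infty,c_\infty)=\begin{cases}\Big(\dfrac{\mu-\lambda}\nu,\ \dfrac{(1-\Gamma)(\lambda+\mu)}{2\mu}\Big),&\Gamma<1,\\[2mm] \big(-(a+\lambda)/\nu,\ 0\big),&\Gamma=1.\end{cases}$$

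Moreover $\log\phi(t,s)=-\lambda(t-s)+O(e^{-(T-t)/C})$ for $s\le t$. If $\Gamma<1$, the same holds for $\phi_p$ with $\mu$ in place of $\lambda$. Put $\rho=e^{-\lambda\Delta t}$, $v=\sigma^2/(2\lambda)$ and

$$\boxed{\ \kappa=\frac{\nu\,\alpha_\infty^2(1+2c_\infty)\,\sigma^2}{8\lambda^2}\big(e^{-2\lambda\Delta t}+e^{-4\lambda\Delta t}\big).\ }\tag{4}$$

### 3.2 Decomposition of the cost

Write $bu_i=-\nu px_i+g_i$ and regard $g_i$ as the control. Then $x_i=\xi_i+\mathcal Lg_i$, where

$$d\xi_i=(a-\nu p)\xi_i\,dt+\sigma\,dw_i,\quad\xi_i(0)=x_i(0),\qquad\mathcal Lf(t)=\int_0^t\phi(t,s)f(s)\,ds .$$

The processes $\xi_i$ do not depend on the strategies, and $\mathbb E\xi_i(t)^2=v+O(e^{-2\lambda t}+e^{-(T-t)/C})$.

Let $\mathcal A=I+\nu\alpha\mathcal L$. Its inverse is $I-\nu\alpha\mathcal L_p$, where $\mathcal L_p$ has kernel $\phi_p$. Put

$$G=\mathcal A\bar g,\qquad e=\bar g+\nu\alpha\bar x=G+\nu\alpha\bar\xi,\qquad\tilde g_i=g_i-\bar g .$$

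For paths, write $(f,g)=\int_0^Tfg\,dt$ and $(f,g)_Q=q(f,g)+hf(T)g(T)$, with norms $|\cdot|$ and $|\cdot|_Q$. Put $\|f\|^2=\mathbb E|f|^2$.

**Lemma 1.** *For square-integrable controls and any square-integrable nonanticipative process $f$,*

$$J_i=J^0+\mathbb E\big[\nu^{-1}|g_i|^2-2\Gamma(x_i,\bar x)_Q+\Gamma^2|\bar x|_Q^2\big],\tag{5}$$

$$\Gamma\,\mathbb E(\xi_i,\mathcal Lf)_Q=-\mathbb E(\alpha\xi_i,\mathcal Af),\tag{6}$$

$$(f,\bar g)-\nu\Gamma(\mathcal Lf,\bar x)_Q=(\mathcal Af,e)+\nu\sigma\int_0^T\alpha\,\mathcal Lf\,d\bar w,\tag{7}$$

$$\nu\bar J=J^1+\overline{\|\tilde g_i\|^2}+\mathbb E((1+2c)e,e)-2\,\mathbb E(c\bar g,e).\tag{8}$$

*The numbers $J^0=p(0)s_0^2+\sigma^2\int_0^Tp$ and $J^1$ do not depend on the protocol or the strategies.*

*Proof.* For (5), apply Itô's formula to $px_i^2$ and complete the square. For (6) and (7), apply it to $\alpha\xi_i\mathcal Lf$ and $\alpha\bar x\mathcal Lf$, using $\dot\alpha+2(a-\nu p)\alpha=\nu\alpha^2+q\Gamma$ and $\alpha(T)=-h\Gamma$.

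For (8), the function $\alpha_1=(1+c)\alpha$ satisfies

$$\dot\alpha_1+2(a-\nu\beta)\alpha_1=q(2\Gamma-\Gamma^2)-\nu\alpha^2,\qquad\alpha_1(T)=-h(2\Gamma-\Gamma^2).$$

Since $d\bar x=((a-\nu\beta)\bar x+e)dt+\sigma d\bar w$, Itô's formula gives

$$-(2\Gamma-\Gamma^2)\mathbb E|\bar x|_Q^2=\text{const}+\mathbb E\int_0^T(2\alpha_1\bar xe-\nu\alpha^2\bar x^2)\,dt.$$

Insert this into the average of (5) and substitute $\nu\alpha\bar x=e-\bar g$. ∎

### 3.3 The predictor law

The samples $X_{i,k}=\xi_i(t_k)$ satisfy $X_{i,k}=\rho_kX_{i,k-1}+\iota_{i,k}$. Here $X_{i,-1}=0$, $\rho_0=0$, $\rho_k=\phi(t_k,t_{k-1})$ for $k\ge1$, and the innovations $\iota_{i,k}\sim\mathcal N(0,s_k^2)$ are independent. Define

$$\pi_k=\int_{t_{k+1}}^{t_{k+2}}\alpha(t)^2\phi(t,t_k)^2dt,\qquad\omega_k=\pi_k+\rho_{k+1}^2\omega_{k+1},\qquad\omega_{M+1}=0 .$$

Then $s_k,\pi_k,\omega_k\asymp1$ for $0\le k\le M$.

Suppose that a number $Y_k$ is broadcast at each $t_{k+1}$. The *predictor law* is

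$$g_i=g:=-\nu\mathcal A^{-1}(\alpha m),\qquad m(t)=\sum_{k:\,t_{k+1}\le t}\phi(t,t_k)Y_k .\tag{9}$$

Equivalently, $u_i=-\frac br(px_i+\alpha\hat x)$, where the predictor $\hat x=m+\mathcal Lg$ starts at zero, follows $\phi_p$ between broadcasts, and jumps by $\rho_{k+1}Y_k$ at $t_{k+1}$. Under this law $e=\nu\alpha(\bar\xi-m)$.

The choice $Y_k=\bar\iota_k$ gives the RMB predictor and control law. We mark the corresponding quantities with a star. Under (9), $X_{i,k}$ and $x_i(t_k)$ differ by a commonly known quantity, so we treat $X_{i,k}$ as the state to be reported.

**Proposition 1.** *Under Assumption 1, suppose that reports $z_{i,k}$ are averaged, so that $Y_k=\bar z_k-\rho_k\bar z_{k-1}$. Suppose that all agents report truthfully and use (9). Then one agent can lower its cost by an amount bounded away from zero as $N\to\infty$.*

*Proof.* Let agent $i$ report $(1+N\vartheta)X_{i,k}$ and use $g_i=0$. Then $Y_k\to\vartheta\iota_{i,k}$ in $L^2$. By (5) and (6), its cost tends to $J^0-2\nu\vartheta\sum_k\omega_ks_k^2$ plus a multiple of $\vartheta^2$. Since $J^*\to J^0$, a small $\vartheta>0$ proves the claim. ∎

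## 4. A Voting Protocol

### 4.1 The reporting problem of one agent

We drop the index $i$. Given numbers $\theta_k>0$, put $\Lambda_k=\theta_k\omega_k$, $\Lambda_{M+1}=0$ and $D_k=\Lambda_k-\rho_{k+1}^2\Lambda_{k+1}$. Suppose that all $D_k>0$. Write $P_kF(x)=\mathbb EF(\rho_kx+\iota_k)$, and define backwards

$$R_M=0,\qquad V_k(x)=\sqrt{D_kx^2+R_k(x)^2},\qquad R_{k-1}=P_kV_k,\qquad F_k=V_k' .$$

We use the conventions $F_M(0)=0$, $F_{M+1}=0$ and $0/0=0$. Differentiation gives

$$V_kF_k=D_kx+\rho_{k+1}R_k\,P_{k+1}F_{k+1}.\tag{10}$$

By Cauchy–Schwarz and induction, $|F_k|\le\sqrt{\Lambda_k}$.

Let $B_0$ be the constant $R_{-1}$. For reports $z_0,\dots,z_M$, with $z_{-1}=0$, set

$$W_k=\frac{B_kD_kz_k}{V_k(z_k)},\qquad B_{k+1}=\frac{B_kR_k(z_k)}{V_k(z_k)},\qquad\chi_k=B_k\big(F_k(z_k)-P_kF_k(z_{k-1})\big).\tag{11}$$

Thus $W_k$ is a vote bought at price $W_k^2/D_k$ from a budget $B_k^2$. The votes are serially correlated, so listeners would refilter them, and that would change the incentives to report. The variables $\chi_k$ remove the correlation and leave the incentives intact.

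**Lemma 2.** *The $\chi_k$ are bounded functions of the reports. Among all nonanticipative reports, possibly randomized, $z_k=X_k$ maximizes $\mathbb E\sum_kX_k\chi_k$. Under truthful reports the $\chi_k$ are martingale differences.*

*Proof.* Boundedness follows from $0\le B_k\le B_0$. The martingale property is immediate from (11).

The variable $B_kP_kF_k(z_{k-1})$ is known at round $k-1$. For any reports, therefore, (10) gives

$$\mathbb E\sum_kX_k\chi_k=\mathbb E\sum_kX_k\big(B_kF_k(z_k)-\rho_{k+1}B_{k+1}P_{k+1}F_{k+1}(z_k)\big)=\mathbb E\sum_kX_kW_k .$$

Since $W_k^2/D_k+B_{k+1}^2\le B_k^2$, Cauchy–Schwarz gives

$$X_kW_k+B_{k+1}R_k(X_k)\le B_kV_k(X_k),$$

with equality when $z_k=X_k$. The right side has the same expectation as $B_kR_{k-1}(X_{k-1})$. Summing, $\mathbb E\sum_kX_kW_k\le B_0^2$, with equality for truthful reports. ∎

### 4.2 Calibration

For the broadcast to be believed, its error must be uncorrelated with it. The next lemma, proved in Appendix A, makes this possible. Put $n_k=M+1-k$.

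**Lemma 3.** *For all large $T$, the $\theta_k$ can be chosen so that all $D_k>0$ and, under truthful reports, $\psi_k=(1-1/n)\chi_k/\omega_k$ satisfies*

$$\mathbb E[\psi_k\iota_k]>\mathbb E\psi_k^2,\qquad d_k:=s_k^2-\mathbb E[\psi_k\iota_k]\le\frac{v(1+\rho^2)}{2n_k}+C\big(n_k^{-3/2}+n^{-1}\big).\tag{12}$$

### 4.3 Equilibrium

**Algorithm 1.**

*Backward pass.* Choose $\theta$ as in Lemma 3 and compute $V_k,R_k,F_k$.

*Forward pass.* For $k=0,\dots,M$:

1. Each agent privately reports $z_{i,k}$. The mediator updates that agent's budget and computes $\psi_{i,k}$.
2. The mediator draws an independent $\zeta_k\sim\mathcal N(0,\mathbb E[\psi_k\iota_k]-\mathbb E\psi_k^2)$.
3. At $t_{k+1}$ it broadcasts $Y_k=\bar\psi_k+N^{-1/2}\zeta_k$.

**Theorem 1.** *Let Assumption 1 hold and let $T$ be large enough. Under Algorithm 1, truthful reports and the predictor law (9) form an equilibrium sequence. For every $N$,*

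$$N(\bar J-J^*)\le\kappa\log T+C .$$

*Proof. Cost.* By the martingale property and the choice of $\zeta_k$, the errors $\bar\iota_k-Y_k$ are uncorrelated with each other and with every $Y_l$. Their variances are $d_k/N$. The variable $e^*(t)$ is centered and independent of the rounds broadcast by time $t$. Hence $\mathbb E(c\bar g,e)=0$, and (8) gives

$$N(\bar J-J^*)=\nu\sum_kd_k\int_{t_{k+1}}^T(1+2c)\alpha^2\phi(t,t_k)^2dt .\tag{13}$$

The integral equals $(1+2c_\infty)\alpha_\infty^2\rho^2/(2\lambda)+O(e^{-n_k/C})$. The bound follows from (12).

*Beliefs.* Fix $i$. A superscript minus indicates that agent $i$'s term is deleted from an average, the divisor remaining $N$. Define $m^-$ and $g^-$ from the $Y_k^-$ by (9), and put

$$x^-=\xi^-+\mathcal Lg^-,\qquad e^-=\nu\alpha(\xi^--m^-).$$

These processes are centered, have norm $O_T(N^{-1/2})$, and are independent of agent $i$'s private data. They do not depend on its strategy. We claim that

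$$\big\|\,\mathbb E[e^-(t)\mid Y_l^-:t_{l+1}\le t]\,\big\|=o(N^{-1/2}).\tag{14}$$

Fix $k\le l$. Put $\mathbf a_N=\sqrt N(\psi_0^-,\dots,\psi_l^-)$ and $b_N=\sqrt N\iota_k^-$. Let $\varphi$ be the density of $(\zeta_0,\dots,\zeta_l)$, which exists by (12). Then

$$\sqrt N\,\mathbb E\big|\mathbb E[\iota_k^--Y_k^-\mid Y_0^-,\dots,Y_l^-]\big|=\int\big|\mathbb E[(b_N-y_k)\varphi(y-\mathbf a_N)]\big|\,dy .$$

The map sending $(\mathbf a,b')$ to $(b'-y_k)\varphi(y-\mathbf a)\in L^1(dy)$ is continuous and has linear growth. By the central limit theorem and bounded second moments, the right side converges to its value for the Gaussian limit. That value is zero, because uncorrelated jointly Gaussian variables are independent. Bounded fourth moments upgrade the convergence to $L^2$. The remaining part of $e^-(t)$ is independent of the broadcasts received, so (14) holds.

*Deviations.* Let agent $i$ use any strategy of finite cost, and put $f=g_i-g^-$. Then $g=g^-+g^{(i)}/N$, where $g^{(i)}$ is the bounded process obtained by using $\psi_{i,k}$ in place of $Y_k$ in (9). Also

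$$\bar x=x^-+N^{-1}\big[\xi_i+\mathcal Lg^{(i)}+\mathcal L(g_i-g)\big].$$

Expand (5), apply (6) to $g^{(i)}$, and apply (7) with $x^-,g^-,e^-$ in place of $\bar x,\bar g,e$. This gives

$$J_i=\text{const}+\frac{\|f\|^2+2\mathbb E(\mathcal Af,e^-)}\nu-\frac{2\nu}N\sum_k\omega_k\mathbb E[X_{i,k}\psi_{i,k}]+O_T\Big(N^{-3/2}+\frac{\|f\|+\|f\|^2}N\Big).$$

The agent's information is generated by its private data and the $Y_l^-$ already broadcast. So (14) gives $|\mathbb E(\mathcal Af,e^-)|\le\|f\|\,o(N^{-1/2})$. The terms involving $f$ are therefore at least $-o(1/N)$, uniformly over deviations. They are $o(1/N)$ for the prescribed strategy, where $f=g^{(i)}/N$. By Lemma 2, truthful reports maximize the sum over $k$. ∎

## 5. Performance Limits

Fix $T$ and an arbitrary equilibrium sequence. Let $\mathcal F_t^i$ be agent $i$'s information in equilibrium.

For $t\in[t_{k+1},t_{k+2})$, let $\mathcal H_t$ be generated by all seeds, all initial states, and all noises up to $t_k$. For $t<t_1$, let it be generated by the seeds. Every signal received by time $t$ is $\mathcal H_t$-measurable.

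Suppose that each $U_l$ is a function of agent $l$'s private data with $\mathbb E[U_l\mid\mathcal H_t]=0$. If $\Phi_i$ depends only on $\mathcal H_t$ and on agent $i$'s private data, conditional independence gives

$$\mathbb E[\Phi_i\bar U]=N^{-1}\mathbb E[\Phi_iU_i].\tag{15}$$

### 5.1 Constraints from the choice of controls

We view families $(f_i)$ as functions on $\Omega\times[0,T]\times\{1,\dots,N\}$, with normalized counting measure on the last factor. A family is *adapted* if each $f_i$ is $\mathcal F^i$-adapted.

**Lemma 4.** *Uniformly over adapted families $f$,*

$$\overline{\mathbb E\big[(f_i,g_i)-\nu\Gamma(\mathcal Lf_i,\bar\xi+\mathcal L\bar g)_Q\big]}=o(N^{-1/2})\,\|f\|_{L^2}.\tag{16}$$

*Any two adapted families $g$ satisfying (16) differ by $o(N^{-1/2})$ in $L^2$. For some $j>2$, $\sqrt N g$ is the sum of a family bounded in $L^j$ and a family tending to zero in $L^2$.*

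*Proof.* Agent $i$ can add a multiple of $f_i$ to $g_i$ and keep its messages. This changes no signal and no other control. Optimizing the multiple in (5) bounds the $i$th term of (16) by

$$O_T\big(\sqrt{\varepsilon_N}+N^{-1}(1+\|g_i\|+\|\bar g\|)\big)\|f_i\|.$$

Let $\mathsf P$ be the orthogonal projection onto adapted families. Define $\mathcal L^*$ by $(\mathcal Lf,z)_Q=(f,\mathcal L^*z)$, and put $(\mathsf Sf)_i=\nu\mathcal L^*\mathcal L\bar f$ and $\mathsf B=I-\Gamma\mathsf{PSP}$. The bound says that

$$\mathsf Bg=\nu\Gamma\,\mathsf P\mathcal L^*\bar\xi+\text{an error of norm }o(N^{-1/2})+O_T(N^{-1})\|g\|_{L^2}.$$

Deterministic completion of the square gives

$$|f|^2=\nu|\mathcal Lf|_Q^2+|f-\nu p\mathcal Lf|^2 .\tag{17}$$

The Volterra operator $I-\nu p\mathcal L$ is invertible, so $\mathsf S$ is nonnegative with norm below one, uniformly in $N$. As $\Gamma\le1$, the spectrum of $\mathsf B$ lies in a compact subset of $(0,\infty)$ independent of $N$. Hence $\|g\|_{L^2}=O_T(N^{-1/2})$, and the first two claims follow.

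For small $\vartheta>0$, the operator $I-\vartheta\mathsf B$ is a strict contraction on $L^2$ and is bounded on $L^4$, uniformly in $N$. By Riesz–Thorin interpolation it is a uniform strict contraction on some $L^j$ with $2<j<4$. So $\mathsf B^{-1}$ is uniformly bounded on $L^j$. Since $\sqrt N\mathsf P\mathcal L^*\bar\xi$ is bounded in $L^4$, the last claim follows. ∎

Put $y=e-e^*=G-G^*$ and $\Sigma=N\overline{\|\tilde g_i\|^2}$. These measure the aggregate distortion and the disagreement among agents. We test (16) with a linear function of the controls, a device also used in static information design (Smolin and Yamashita, 2022).

**Lemma 5.** $\ \nu N(\bar J-J^*)\ge N\,\mathbb E((1+2c)y,y)+\Sigma-C-o(1)$.

*Proof.* Take $f_i=\mathcal A^{-1}(cg_i)$ in (16) and use (7). This gives

$$-\mathbb E(c\bar g,e)=\overline{\mathbb E(\mathcal A^{-1}(c\tilde g_i),\tilde g_i)}+o(1/N).$$

Appendix B shows that the right side is at least $-(C+o(1))/N$. Next, (15) with $\Phi_i=\mathcal Ag_i(t)-G^*(t)$ gives $\mathbb E((1+2c)y,e^*)=O_T(N^{-3/2})$. Now subtract $\nu J^*=J^1+\mathbb E((1+2c)e^*,e^*)$ from (8). ∎

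### 5.2 Constraints from the choice of messages

We let an agent act on a slightly exaggerated version of its noise. Misreports are represented by a change of measure, as in Williams (2011).

Put $\ell(s)=\phi(t_k,s)^2\omega_k$ for $s\in(t_{k-1},t_k]$, $1\le k\le M$, and $\ell(s)=0$ for $s>t_M$. For $\eta\in(0,1/2]$ define

$$f_i(s)=\frac{\ell(s)\xi_i(s)}{1+T-s}\mathbf 1_{s<\tau_i},\qquad H_i(t)=\int_0^tf_i\,dw_i,\qquad\mathfrak h(t)=\mathbb EH_1(t)^2,$$

where $\tau_i$ is the first time $|H_i|$ reaches $\eta$. By Itô's formula,

$$Z_i(t):=H_i(t)\xi_i(t)-\sigma\mathcal Lf_i(t)=\int_0^t\phi(t,s)(\sigma H_i+\xi_if_i)(s)\,dw_i(s).\tag{18}$$

Let $\hat Z_i(t)=\mathbb E[Z_i(t)\mid\mathcal H_t]$ and $A=\sigma\int_0^T\ell\,\mathbb E[\xi_1f_1]\,ds$.

**Lemma 6.** *With $C$ independent of $\eta$,*

$$\nu A\le N\,\mathbb E(\alpha\overline{\hat Z},y)+C\eta\Sigma+C\sqrt{\Sigma\,N\,\mathbb E(\mathfrak hy,y)}+o(1).$$

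*Proof.* Fix $|\vartheta|\le1$. Let agent $i$ compute its messages and $g_i$ as though its noise were $w_i'$, where

$$dw_i'=dw_i+\frac{\vartheta f_i'}{1+\vartheta H_i'}\,dt$$

and primes indicate quantities computed from $w_i'$. Up to the stopping time, this is an equation for $(\xi_i',H_i')$ with locally Lipschitz coefficients of linear growth. It therefore has a unique strong solution.

By Girsanov's theorem, the resulting cost can be computed on the equilibrium probability space. We use the weight $1+\vartheta H_i(T)$, keep all $g_l$ unchanged, and replace $\xi_i$ by

$$\xi_i^\vartheta=\xi_i-\vartheta\sigma\mathcal L\big(f_i/(1+\vartheta H_i)\big).$$

The expectation of $(\xi_i,\bar\xi)_Q$ does not depend on strategies. So, under any profile, (5) and (6) give

$$J_i=\text{const}+\mathbb E\mathcal T_i+2\mathbb E(\alpha\xi_i,G),\qquad\mathcal T_i=\nu^{-1}|g_i|^2-2\Gamma(\mathcal Lg_i,\bar x)_Q+\Gamma^2|\bar x|_Q^2 .\tag{19}$$

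Replacing $\xi_i$ by $\xi_i^\vartheta$ inside $\bar x$ changes $\mathbb E\mathcal T_i$ by $O_T(N^{-3/2})$ on average over $i$. Further,

$$(1+\vartheta H_i)\xi_i^\vartheta=\xi_i+\vartheta Z_i+\vartheta^2Z_i^\vartheta .$$

The remainders $Z_i^\vartheta$ are i.i.d. and bounded in $L^2$. They are centered because the other three terms are. Their average therefore has norm $O_T(N^{-1/2})$.

Average the equilibrium inequalities over $i$. Let $N\to\infty$, and then let $\vartheta\to0$ from both sides. We obtain

$$2\,\mathbb E(\alpha\bar Z,G)+\overline{\mathbb E[H_i(T)\mathcal T_i]}=o(1/N).\tag{20}$$

Let $\mathcal T$ be $\mathcal T_i$ with $\bar g$ in place of $g_i$. By (7),

$$\nu\mathcal T_i=\nu\mathcal T+|\tilde g_i|^2+2(\mathcal A\tilde g_i,y)+2(\mathcal A\tilde g_i,e^*)+2\nu\sigma\int_0^T\alpha\,\mathcal L\tilde g_i\,d\bar w .$$

Multiply by $NH_i(T)$, take expectations and average over $i$. Inside time integrals, $H_i(T)$ may be replaced by $H_i(t)$. The five terms are bounded as follows.

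- The first is $o(1)$. Indeed, $N\mathcal T$ is uniformly integrable by Lemma 4, while $\bar H(T)$ is bounded and tends to zero in probability.
- The second is at most $\eta\Sigma$ in absolute value.
- The third is at most $C\sqrt\Sigma\,(N\mathbb E\int\overline{H_i^2}\,y^2)^{1/2}$ in absolute value, since $\mathcal A$ is bounded uniformly in $T$. Uniform integrability of $Ny^2$ and the law of large numbers allow us to replace $\overline{H_i^2}$ by $\mathfrak h$, at a cost $o(1)$.
- In the fourth, write $\mathcal A\tilde g_i=\mathcal Ag_i-G$. The first part is $O_T(N^{-1/2})$ by (15). So is the second, because $\|\bar He^*\|=O_T(N^{-1})$.
- The fifth is $O_T(N^{-1/2})$ by the Itô isometry.

Finally, (15) allows us to replace $Z_i$ by $\hat Z_i$ in (20). Since $G^*=-\nu\alpha m^*$, formula (18) and the Itô isometry give $N\mathbb E(\alpha\overline{\hat Z},G^*)=-\nu A$. Substituting $G=G^*+y$ completes the proof. ∎

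**Theorem 2.** *Under Assumption 1, every equilibrium sequence satisfies $\liminf_NN(\bar J-J^*)\ge\kappa\log T-C$. Consequently,*

$$L(T)=\kappa\log T+O(1)\qquad(T\to\infty).$$

*Proof.* Fix $\Theta>0$ and multiply Lemma 6 by $2\Theta$. For small $\eta$, Young's inequality gives

$$\Sigma\ge2\Theta\nu A-2\Theta N\mathbb E(\alpha\overline{\hat Z},y)-C_1N\mathbb E(\mathfrak hy,y)-o(1),$$

with $C_1$ independent of $\eta$ and $T$. Fix $\eta$, independently of $T$, so small that also $C_1\mathfrak h\le C_1\eta^2\le1/2$. Insert the inequality into Lemma 5 and minimize pointwise over $y$:

$$\nu N(\bar J-J^*)\ge2\Theta\nu A-\Theta^2\int_0^T\frac{\alpha^2\,\mathbb E\hat Z_1^2}{1+2c-C_1\mathfrak h}\,dt-C-o(1).\tag{21}$$

Write $\varsigma=1+T-s$. Up to $O(e^{-\varsigma/C})$, $\ell$ is the periodic function equal to $\alpha_\infty^2e^{-2\lambda(t_{k+1}-s)}/(2\lambda)$ on $(t_{k-1},t_k]$. Let $\ell_1$ and $\ell_2$ be the period averages of this function and of its square. Then

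$$\ell_2/\ell_1=\alpha_\infty^2(\rho^2+\rho^4)/(4\lambda).$$

The Itô isometry gives $\mathfrak h(s)\le v\ell_2/\varsigma+C\varsigma^{-2}$. Hence $\mathbb P(\tau_1\le s)\le\mathfrak h(s)/\eta^2\le C/\varsigma$, and $\mathbb E[\xi_1(s)^2\mathbf 1_{\tau_1\le s}]\le C\varsigma^{-1/2}$. It follows that

$$A=\sigma v\ell_2\log T+O(1),\qquad\mathbb E(\sigma H_1+\xi_1f_1)^2(s)\le\sigma^2v\ell_2/\varsigma+C\varsigma^{-3/2}.$$

By (18) and Fubini's theorem, the integral in (21) equals

$$\int_0^T\mathbb E(\sigma H_1+\xi_1f_1)^2(s)\Big(\frac{\ell(s)}{1+2c_\infty}+O(\varsigma^{-1})\Big)ds\le\frac{\sigma^2v\ell_1\ell_2}{1+2c_\infty}\log T+C .$$

Take $\Theta=\nu(1+2c_\infty)/(\sigma\ell_1)$. The coefficient of $\log T$ in (21) is then $\nu^2(1+2c_\infty)v\ell_2/\ell_1=\nu\kappa$. Theorem 1 supplies the matching upper bound. ∎

### 5.3 Open communication

Algorithm 1 rewards an agent who has spent little by overweighting its later reports. Listeners who saw that agent's messages would undo the extra weight, so open communication can penalize but cannot reward. We turn this observation into a backward induction, in the spirit of Radner et al. (1986). That withholding information can help in repeated games was shown by Abreu et al. (1991).

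Suppose that the protocols are open. Let $\mathcal P_k$ be generated by the messages of rounds $0,\dots,k$, with $\mathcal P_{-1}$ trivial. Given $\mathcal P_{k-1}$, each message of round $k$ is a function of its sender's private data. By induction, the private data of different agents are independent given $\mathcal P_k$. The conditional law of agent $i$'s data depends only on $\mathcal P_{k-1}$ and its own round-$k$ message.

Put $\hat X_{i,k}=\mathbb E[X_{i,k}\mid\mathcal P_k]$ and $\Delta_{i,k}=X_{i,k}-\hat X_{i,k}$, and define

$$U_{i,k}=\mathbb E[\Delta_{i,k}^2\mid\mathcal P_{k-1}],\qquad\Pi_{i,k}=\mathbb E\Big[\sum_{l=k}^M\pi_l\Delta_{i,l}^2\,\Big|\,\mathcal P_{k-1}\Big].$$

Let $g^\circ=-\nu\mathcal A^{-1}(\alpha m^\circ)$, where $m^\circ(t)=\phi(t,t_k)\overline{\hat X}_k$ on $[t_{k+1},t_{k+2})$ and $m^\circ=0$ before $t_1$. Conditional independence gives $\mathbb E[\bar\xi(t)-m^\circ(t)\mid\mathcal F_t^i]=O_T(1/N)$ in $L^2$. By (7), the constant family $g^\circ$ satisfies (16). Lemma 4 and (8) now give

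$$\overline{\|g_i-g^\circ\|^2}=o(1/N),\qquad N(\bar J-J^*)\ge\nu\,\overline{\Pi_{i,0}}-o(1).\tag{22}$$

Here we used that the $\Delta_{i,k}$ are uncorrelated across agents.

Call random variables $\mathrm{err}_i$ *negligible* if $\overline{\mathbb E|\mathrm{err}_i|}\to0$.

**Lemma 7.** *There is $\delta>0$, independent of $T$, such that for each $k\le M$ and each real $z$,*

$$\pi_kU_{i,k}+\mathbb E\big[\,|\Pi_{i,k+1}-z|\,\big|\,\mathcal P_{k-1}\big]\ge\delta-\mathrm{err}_i$$

*with negligible errors.*

*Proof.* Write $\mathbb E'$ for expectation given $\mathcal P_{k-1}$.

*Step 1: a deviation.* Let $\epsilon$ be the sign of $X_{i,k-1}$, taken as $+1$ at zero. If $\epsilon\iota_{i,k}\in[1,2]$, the agent sets $\mathsf d=\epsilon$ with probability $1/(1+|X_{i,k-1}|)$. In all other cases $\mathsf d=0$. It shifts $\iota_{i,k}$ by $\mathsf d$, keeps the part of its private data that is independent of $\iota_{i,k}$, and sends the message prescribed for the shifted data.

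Given $\mathcal P_{k-1}$, the shifted data have a density $1+H_i$ relative to the true law. Since $s_k\asymp1$, and $\rho_k\asymp1$ for $k\ge1$,

$$\mathbb E'H_i=0,\qquad|H_i|(1+|X_{i,k}|)\le C,\qquad\mathbb E'[X_{i,k}\mathsf d]\ge C^{-1}.\tag{23}$$

The agent then draws new private data up to $t_k$ from their equilibrium conditional law, given $\mathcal P_{k-1}$ and the message just sent. Afterwards it sends the equilibrium messages for the drawn data, continued by its true noise increments.

With the drawn data in place of the true data, the play has the bounded density $1+H_i^\circ$ relative to equilibrium play, where $H_i^\circ=\mathbb E[H_i\mid\mathcal P_k]$. Given $\mathcal P_k$, the true $X_{i,k}$ is independent of this play. Let $X_i^\dagger$ be its conditional mean. For $t\ge t_k$ and any square-integrable function $\Phi$ of the play, the deviation changes $\mathbb E'[\xi_i(t)\Phi]$ by $\mathbb E'[Z_i^\circ(t)\Phi]$, where

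$$Z_i^\circ(t)=H_i^\circ\xi_i(t)+(1+H_i^\circ)\phi(t,t_k)(X_i^\dagger-X_{i,k}).$$

Given $\mathcal P_{k-1}$, the pairs $(H_i^\circ,Z_i^\circ)$ are centered functions of the respective private data. They are therefore conditionally independent. Their unconditional second moments are bounded.

*Step 2: the equilibrium inequality.* Let agent $i$ use this deviation on an event $E_i\in\mathcal P_{k-1}$, send equilibrium messages otherwise, and use $g^\circ$ throughout. We average the change in (19) over $i$.

By (22), the term $\mathcal T_i$ contributes $\mathbb E[\overline{\mathbf 1_{E_i}H_i^\circ}\,\mathcal T]+o(1/N)$. This is $o(1/N)$ by uniform integrability. Other agents' controls are unchanged before $t_{k+1}$, so the last term of (19) contributes

$$2\,\mathbb E\int_{t_{k+1}}^T\alpha\,\overline{\mathbf 1_{E_i}Z_i^\circ}\;G\,dt+o(1/N).$$

The average in the integrand has norm $O_T(N^{-1/2})$. By (22), we may therefore replace $G$ by $-\nu\alpha m^\circ$. For $j\ne i$ and $l\ge k$, conditional independence gives $\mathbb E'[Z_i^\circ(t)\hat X_{j,l}]=\mathbb E'[Z_i^\circ(t)X_{j,l}]=0$. The average change in cost is thus

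$$-\frac{2\nu}N\,\overline{\mathbb E[\mathbf 1_{E_i}\mathcal G_i]}+o(1/N),\qquad\mathcal G_i=\mathbb E'\sum_{l\ge k}\pi_lZ_i^\circ(t_l)\hat X_{i,l}.$$

Taking $E_i=\{\mathcal G_i>0\}$ shows that the positive parts $\mathcal G_i^+$ are negligible.

*Step 3: the gain.* Drop the index $i$. Each $\Delta_l$ is centered given $\mathcal P_l$, and $H^\circ,X^\dagger$ are $\mathcal P_k$-measurable. Writing $\hat X_l=X_l-\Delta_l$ and using $\mathbb E'H^\circ=0$, we find

$$\mathcal G=\omega_k\mathbb E'\big[(1+H^\circ)X^\dagger\hat X_k-X_k^2\big]-\mathbb E'\big[H^\circ(\pi_k\Delta_k^2+\Pi_{k+1})\big]+\sum_{l\ge k}\pi_l\phi(t_l,t_k)\mathbb E'\big[(1+H^\circ)\Delta_k\Delta_l\big].$$

Under the deviation, $\hat X_k$ equals the true $X_k$, plus $\mathsf d$, minus the error $\Delta_k$ evaluated at the shifted data. By (23), the first expectation is therefore at least

$$\mathbb E'[X_k\mathsf d]-\mathbb E'[(1+H)X_k\Delta_k]-C\sqrt{U_k}\ \ge\ C^{-1}-U_k-C\sqrt{U_k}.$$

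Comparing $\hat X_l$ with the estimator $\phi(t_l,t_k)\hat X_k$ gives $\mathbb E'\Delta_l^2\le C(1+U_k)$. The last sum is therefore at least $-C(\sqrt{U_k}+U_k)$. In the middle term we may replace $\Pi_{k+1}$ by $\Pi_{k+1}-z$. Young's inequality now yields

$$\mathcal G\ge C^{-1}-C\big(\pi_kU_k+\mathbb E'|\Pi_{k+1}-z|\big).$$

Together with Step 2, this proves the lemma. ∎

**Theorem 3.** *Under Assumption 1, for every $T=n\Delta t$ with $n\ge2$,*

$$C^{-1}T\le L^{\rm open}(T)\le CT .$$

*Proof.* We have $\Pi_{i,M+1}=0$ and $\Pi_{i,k}=\pi_kU_{i,k}+\mathbb E[\Pi_{i,k+1}\mid\mathcal P_{k-1}]$. If the negative part of $\Pi_{i,k+1}-z$ is negligible, Lemma 7 shows that the negative part of $\Pi_{i,k}-z-\delta$ is negligible. Backward induction gives $\overline{\Pi_{i,0}}\ge(n-1)\delta-o(1)$, and (22) gives the lower bound.

For the upper bound, let all agents send constant messages, ignore all signals and use $g_i=0$. By (5), a deviation changes $J_i$ by $\nu^{-1}\|g_i\|^2+O_T(N^{-1})(\|g_i\|+\|g_i\|^2)$. It gains at most $O_T(N^{-2})$, so this is an equilibrium sequence. Its loss is (13) with $d_k=s_k^2$, which is of order $T$. ∎

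**Remark.** The constant $\kappa$ decreases with $\Delta t$ and has a positive limit as $\Delta t\to0$. More frequent reporting therefore does not remove the logarithmic loss.

## 6. Conclusion

The delayed empirical mean of the RMB model cannot be obtained by simply averaging the reports of selfish agents. In the large-population regime studied here, a mediator who keeps reports secret and announces one number per period loses $\kappa\log T+O(1)$ out of a value of order $T$. No protocol does better beyond an additive constant. Publishing the individual messages loses a fixed fraction of that value.

The lower bounds cover exact equilibria, whereas the voting protocol is shown only to have tolerance $o(1/N)$. We have not treated horizons that grow with $N$, vector states, or $\Gamma>1$.

## Appendices

### A. Calibration of the Votes

We prove Lemma 3. Fix a small $\eta_0>0$ and an integer $K<M$. Let $\mathcal B$ be the set of $\theta$ with

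$$\theta_k=(1-\eta_0)n_k/K\quad\text{if }n_k\le K,\qquad|\theta_k-1|\le\eta_0\quad\text{if }n_k>K .$$

We have $D_k=\theta_k\pi_k+\rho_{k+1}^2\omega_{k+1}(\theta_k-\theta_{k+1})$, with $\theta_{M+1}=0$. For small $\eta_0$ this gives $D_k\asymp\Lambda_k\asymp\min(1,n_k/K)$. Put $\gamma_k^2=\min(1/n_k,1/K)$. Then $\Lambda_k\asymp n_k\gamma_k^2$, and $\gamma_l^2\le(1+l-k)\gamma_k^2$ for $l\ge k$.

In Steps 1–3, constants are also independent of $K$ and of $\theta\in\mathcal B$. Reports are truthful, and $V_k,F_k,R_k$ are evaluated at $X_k$ unless an argument is shown. We write $\mathbb E_k$ for conditioning on $X_0,\dots,X_k$. For random variables, $O(\cdot)$ holds in every $L^j$, $j<\infty$, unless stated otherwise.

*Step 1: value functions.* Jensen's inequality gives $\inf R_{k-1}^2\ge\frac2\pi D_ks_k^2+\inf R_k^2$. Hence $R_{k-1}\ge n_k\gamma_k/C$. For $k<M$, the same lower bound holds for $V_k\ge R_k$.

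By (10), $|F_k(x)|\le C\gamma_k(1+|x|)+\rho_{k+1}P_{k+1}|F_{k+1}|(x)$. This also holds for $k=M$, where $|F_M|\le\sqrt{D_M}$. Iterating gives $|F_k(x)|\le C\gamma_k(1+|x|)$. Together with $|F_k|\le\sqrt{\Lambda_k}$, this yields

$$|V_k-R_{k-1}|\le Cn_k\gamma_k\,\Xi_k(1+\iota_k^2),\qquad\Xi_k=\min\{1,(1+|X_{k-1}|)/n_k\}.\tag{24}$$

In particular $(V_k-R_{k-1})F_k=O(\gamma_k^2)$. Equation (10) now gives

$$V_kF_k-\Lambda_kX_k=\rho_{k+1}\mathbb E_k[V_{k+1}F_{k+1}-\Lambda_{k+1}X_{k+1}]+O(\gamma_k^2)$$

for $k<M$, and the left side vanishes for $k=M$. Iterating,

$$V_kF_k=\Lambda_kX_k+O(\gamma_k^2),\qquad R_{k-1}F_k=\Lambda_kX_k+O(\gamma_k^2).\tag{25}$$

*Step 2: budgets.* Let $\delta_k=V_k/R_{k-1}-1$, a martingale difference. For $k<M$ put

$$\delta_k'=\frac{\delta_k}{1+\delta_k}=\delta_k-\delta_k\delta_k',\qquad S_k=\prod_{l\le k}(1-\delta_l'),\qquad S_{-1}=1.$$

Then $B_k=S_{k-1}R_{k-1}$ and $\mathbb E[1/S_k]=1$. By (24), $|\delta_k|$ and $|\delta_k'|$ are at most $C\Xi_k(1+\iota_k^2)$. For each positive integer $j$, binomial expansion gives $\mathbb E_{k-1}(1-\delta_k')^{2j}\le1+C_j\Xi_k^2$. So $S_k^{2j}\exp(-C_j\sum_{l\le k}\Xi_l^2)$ is a supermartingale.

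The expectation of $\exp(C_j\sum_l\Xi_l^2)$ is bounded. To see this, use $\Xi_l\le1$ for a fixed number of final rounds. For the other rounds use $\Xi_l^2\le2(1+X_{l-1}^2)/n_l^2$ and Jensen's inequality, noting that their weights $n_l^{-2}$ have an arbitrarily small sum. Cauchy–Schwarz now gives $S_k=O(1)$.

Consequently $S_k-1=-\sum_{l\le k}S_{l-1}\delta_l+O(1/n_k)$, which is $O(n_k^{-1/2})$ by Burkholder's inequality. Substituting this bound back into the sum, and using (25), we get

$$S_k-1=-\sum_{l\le k}\delta_l+O(1/n_k),\qquad\chi_k/\Lambda_k=S_{k-1}\iota_k+O(1/n_k).\tag{26}$$

*Step 3: a fixed point.* Define $\Upsilon_k(\theta)=\mathbb E\chi_k^2/(\Lambda_k\mathbb E[\chi_k\iota_k])$. We claim that, for $K$ large,

$$|\Upsilon_k-1|\le Cn_k^{-1/2}\quad\text{for all }k.\tag{27}$$

By (26), this holds when $n_k\ge n_*$, for some $n_*$ independent of $K$. Take $K\ge n_*$. For $n_k<n_*$ it suffices to show $\mathbb E[\chi_k\iota_k]\ge\Lambda_k/C$. We have

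$$\mathbb E[\chi_k\iota_k]=\mathbb E\big[S_{k-1}R_{k-1}\operatorname{Cov}(F_k,\iota_k\mid X_{k-1})\big].$$

By induction, the function $V_k$ is convex and not affine. The covariance is therefore a positive continuous function of $X_{k-1}$. In these final rounds, $\rho_k$, $s_k$, $K\Lambda_k$ and the function $\sqrt KV_k$ depend only on $n_k$. By Markov's inequality, the event $\{S_{k-1}\ge1/4,\ |X_{k-1}|\le C\}$ has probability at least $1/2$. This gives the required lower bound and proves (27).

Each $\Upsilon_k$ is continuous on $\mathcal B$, by dominated convergence. Fix $K$ large, independently of $T$. By (27), the map replacing $\theta_k$ by $1/\Upsilon_k(\theta)$ for $n_k>K$ sends $\mathcal B$ into itself. Brouwer's theorem provides a fixed point. There $\theta_k\Upsilon_k=1$ for $n_k>K$, while for $n_k\le K$,

$$\theta_k\Upsilon_k\le(1-\eta_0)(1+CK^{-1/2})\le1 .$$

Since $\mathbb E\psi_k^2=(1-1/n)\theta_k\Upsilon_k\,\mathbb E[\psi_k\iota_k]$, the first part of (12) follows.

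*Step 4: the constant.* Constants may now depend on $K$. At the fixed point, $\theta_k=1+O(n_k^{-1/2})$. Let $Q_k=X_k^2-\mathbb E_{k-1}X_k^2$.

Apply the Gaussian Poincaré inequality, conditionally on $X_{k-1}$, to $V_k(x)^2-\Lambda_kx^2$. By (25),

$$V_k^2-\mathbb E_{k-1}V_k^2=\Lambda_kQ_k+O(\gamma_k^2)\quad\text{in }L^2 .$$

Since $V_k^2=R_{k-1}^2(1+\delta_k)^2$, this gives $\delta_k=\Lambda_kQ_k/(2R_{k-1}^2)+O(n_k^{-2})$ in $L^2$.

Let $\omega_\infty$ be the limit of $\omega_k$ as $n_k\to\infty$. The recursion for $V_k$ and (24) give

$$R_{k-1}^2=\sum_{l\ge k}\mathbb E_{k-1}\big[D_lX_l^2-(V_l-R_{l-1})^2\big]=(1-\rho^2)\omega_\infty v\,n_k+O(\sqrt{n_k}).$$

Using $R_{k-1}^2\ge n_k/C$, we obtain

$$\delta_k=\frac{Q_k}{2(1-\rho^2)v\,n_k}+O(n_k^{-3/2})\quad\text{in }L^2 .$$

A Gaussian calculation gives $\mathbb EQ_k^2=2v^2(1-\rho^4)+O(\rho^{2k}+e^{-n_k/C})$. Also $s_k^2=v(1-\rho^2)+O(e^{-n_k/C})$ for $k\ge1$. By (26),

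$$\mathbb E(\iota_k-\chi_k/\Lambda_k)^2=s_k^2\sum_{l<k}\mathbb E\delta_l^2+O(n_k^{-3/2})\le\frac{v(1+\rho^2)}{2n_k}+Cn_k^{-3/2}.$$

For $n_k>K$, the identity $\theta_k\Upsilon_k=1$ says that $\chi_k/\omega_k$ is the orthogonal projection of $\iota_k$ onto the line spanned by $\chi_k$. Hence $s_k^2-\mathbb E[\chi_k\iota_k]/\omega_k$ is at most the left side above. The factor $1-1/n$ adds at most $C/n$. For $n_k\le K$, use $d_k\le s_k^2$. This proves (12). ∎

### B. The Disagreement Term

We show that

$$N\,\overline{\mathbb E(\mathcal A^{-1}(c\tilde g_i),\tilde g_i)}\ge-C-o(1).$$

If $\Gamma=1$, then $c=0$ and there is nothing to prove. Let $\Gamma<1$, and put $\varphi(t)=e^{-\eta_1(T-t)}$ for a small $\eta_1>0$ independent of $T$.

We have $\mathcal A^{-1}(cf)=cf-\nu\alpha\mathcal L_p(cf)$. Replacing all coefficients by their limits gives the causal convolution with transfer function $c_\infty(s+\lambda)/(s+\mu)$. Its real part on the imaginary axis is nonnegative. By Plancherel's theorem, its quadratic form on $L^2[0,T]$ is nonnegative.

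The replacement changes the multiplier by at most $C\varphi(t)^2$. It changes the kernel by at most $Ce^{-(\mu-\eta_1)(t-s)}\varphi(t)\varphi(s)$. Therefore

$$(\mathcal A^{-1}(cf),f)\ge-C|\varphi f|^2 .$$

It remains to bound $\overline{\|\varphi\tilde g_i\|^2}$, which is at most $\overline{\|\varphi g_i\|^2}$. Take $f_i=\varphi^2g_i$ in (16):

$$\overline{\|\varphi g_i\|^2}=\nu\Gamma\,\mathbb E\big(\varphi^{-1}\mathcal L(\varphi^2\bar g),\ \varphi\bar\xi+\varphi\mathcal L\bar g\big)_Q+o(1/N).$$

The operators $\varphi^{\pm1}\mathcal L\varphi^{\mp1}$ have kernels $\phi(t,s)e^{\pm\eta_1(t-s)}$. As maps from $|\cdot|$ to $|\cdot|_Q$, they differ from $\mathcal L$ by at most $C_2\eta_1$, with $C_2$ independent of $T$ and of small $\eta_1$. By (17), after enlarging $C_2$, the right side is at most

$$\big(\max(\Gamma,0)+C_2\eta_1\big)\|\varphi\bar g\|^2+C\|\varphi\bar g\|\big(\mathbb E|\varphi\bar\xi|_Q^2\big)^{1/2}+o(1/N).$$

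Fix $\eta_1$ so that the first coefficient is below one. Since $\mathbb E|\varphi\bar\xi|_Q^2\le C/N$ and $\|\varphi\bar g\|^2\le\overline{\|\varphi g_i\|^2}$, we obtain $N\overline{\|\varphi g_i\|^2}\le C+o(1)$. ∎

## References

Abreu, D., Milgrom, P., Pearce, D. (1991). Information and timing in repeated partnerships. *Econometrica* 59.

Alonso, R., Dessein, W., Matouschek, N. (2008). When does coordination require centralization? *American Economic Review* 98.

Balseiro, S., Gurkan, H., Sun, P. (2019). Multiagent mechanism design without money. *Operations Research* 67.

Blanchard, M., Jaillet, P. (2024). Near-optimal mechanisms for resource allocation without monetary transfers. arXiv:2408.10066.

Casella, A. (2005). Storable votes. *Games and Economic Behavior* 51.

Dai, Y., Merotto, A. (2026). When is mediated communication possible? arXiv:2611.10300.

Escobar, J., Toikka, J. (2013). Efficiency in games with Markovian private information. *Econometrica* 81.

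Forges, F. (1986). An approach to communication equilibria. *Econometrica* 54.

Goltsman, M., Hörner, J., Pavlov, G., Squintani, F. (2009). Mediation, arbitration and negotiation. *Journal of Economic Theory* 144.

Huang, M., Caines, P., Malhamé, R. (2007). Large-population cost-coupled LQG problems with nonuniform agents. *IEEE Transactions on Automatic Control* 52.

Hylland, A., Zeckhauser, R. (1980). A mechanism for selecting public goods when preferences must be elicited. Discussion paper, Harvard University.

Jackson, M., Sonnenschein, H. (2007). Overcoming incentive constraints by linking decisions. *Econometrica* 75.

Kawamura, K. (2011). A model of public consultation: why is binary communication so common? *Economic Journal* 121.

Lalley, S., Weyl, E. G. (2018). Quadratic voting: how mechanism design can radicalize democracy. *AEA Papers and Proceedings* 108.

Lasry, J.-M., Lions, P.-L. (2007). Mean field games. *Japanese Journal of Mathematics* 2.

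Li, J. J., Wu, Y., Zhu, Y., Cai, J.-Y., Zhu, X. (2026). Pure Nash equilibria under the affine mechanism: a potential game of exaggeration. arXiv:2606.29010.

Myerson, R. (1986). Multistage games with communication. *Econometrica* 54.

Radner, R., Myerson, R., Maskin, E. (1986). An example of a repeated partnership game with discounting and with uniformly inefficient equilibria. *Review of Economic Studies* 53.

Rajabali, F., Malhamé, R., Bolouki, S. (2026). Continuous aggregative LQG games with delayed discrete observations. arXiv:2605.19134.

Smolin, A., Yamashita, T. (2022). Information design in concave games. *ACM Conference on Economics and Computation*.

Williams, N. (2011). Persistent private information. *Econometrica* 79.
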